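# A short proof that Newton's method for set-valued maps converges uniformly under Hölder and Aubin conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a function between Banach spaces whose derivative is Hölder continuous with exponent $d\in(0,1]$ near a solution $x^*$ of $0\in f(x)+F(x)$. Suppose that the set-valued map $F$ has closed graph and that $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$. A theorem of Pietrus states that, for every small $y$ and every starting point near $x^*$, some Newton sequence for $y\in f(x)+F(x)$ converges to a solution with order $1+d$, uniformly in $y$. We prove this theorem from the mean value inequality and one geometric series, which gives both the existence of each Newton iterate and its error bound. No perturbation theorem, fixed point theorem or Taylor estimate is needed.

*Key words and phrases.* Generalized equations, Newton's method, Aubin continuity, Hölder continuous derivative, uniform convergence.

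*2020 Mathematics Subject Classification.* Primary 47H04. Secondary 49J53, 65J15.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, $f:X\to Y$ a function and $F:X\to 2^Y$ a set-valued map. Given a parameter $y\in Y$, we consider the problem

$$\text{find } x\in X \text{ such that } y\in f(x)+F(x). \tag{1}$$

Equations, systems of inequalities and variational inequalities all have this form. A *Newton sequence* for (1) is a sequence $(x_k)$ satisfying

$$y\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+F(x_{k+1}),\qquad k=0,1,\dots \tag{2}$$

Let $x^*$ solve (1) for $y=0$. Assume that $F$ has closed graph and that $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$. For Lipschitz continuous $\nabla f$, Dontchev proved that quadratically convergent Newton sequences exist, first for $y=0$ [D1] and then uniformly for small $y$ [D2]. Pietrus [P] obtained uniform convergence of order $1+d$ when, for some $K>0$ and $d\in(0,1]$,

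$$\|\nabla f(z)-\nabla f(z')\|\le K\|z-z'\|^d\qquad\text{for all } z,z'\in\Omega, \tag{3}$$

where $\Omega$ is an open neighborhood of $x^*$.

The proof in [P] has three parts. A lemma quoted from [D2] shows that the inverses of all the maps $f(u)+\nabla f(u)(\cdot-u)+F(\cdot)$, for $u$ near $x^*$, are Aubin continuous with common constants. A Taylor estimate bounds the linearization error. An induction then combines the two. The first part contains the real difficulty, since it is a parametric form of the Lyusternik–Graves theorem. Later treatments of Newton's method under this regularity assumption also rest on perturbation theorems of that type; see [ADGGV], [DR, Chapter 6], [CFK, Section 5] and [C, Section 5].

Our aim is to show that the regularity of the linearized maps need not be established at all. Let $x$ be a solution of (1) and $u$ the current iterate, and put

$$h(z)=y+f(z)-f(u)-\nabla f(u)(z-u).$$

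A point $v$ is a Newton successor of $u$ exactly when $h(v)\in(f+F)(v)$. We solve this single inclusion by successive approximations $h(z_{j-1})\in(f+F)(z_j)$, using two observations.

- Since $h(u)=y\in(f+F)(x)$, the pair $z_0=u$, $z_1=x$ is already a first step of the approximation. Its length is the current error $t=\|u-x\|$.
- On the ball of center $x$ and radius $t$, the Lipschitz constant of $h$ is $O(t^d)$.

The remaining steps, which lead from $x$ to $v$, therefore have total length $O(t^{1+d})$. This is the required error bound.

The successive approximation scheme is classical. It goes back to Lyusternik [L] and Graves [G], and for set-valued maps to Nadler [N] and Dontchev and Hager [DH]. Klatte and Kummer [KK] use such schemes in the study of Newton methods. It is also standard to regard the linearized map as a perturbation of $f+F$. Our contribution is the choice of the starting pair and of the ball, which lets one short iteration replace both the perturbation theorem and the Taylor estimate.

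We write $B_r(x)$ for the closed ball of center $x$ and radius $r$, and we set $G=f+F$. The map $G^{-1}$ is *Aubin continuous* at $(0,x^*)$ if there are $a>0$ and $M_0\ge 0$ such that

$$\operatorname{dist}(z,G^{-1}(w'))\le M_0\|w'-w\|\qquad\text{for all } w,w'\in B_a(0),\ z\in G^{-1}(w)\cap B_a(x^*).$$

Fixing any $M>M_0$, we obtain the form that we shall use (take $z'=z$ if $w'=w$):

**(A)** *If $z\in B_a(x^*)$, $w,w'\in B_a(0)$ and $w\in G(z)$, then there is $z'$ with $w'\in G(z')$ and $\|z'-z\|\le M\|w'-w\|$.*

## 2. Uniform convergence under a Hölder condition

**Theorem** (Pietrus [P]). *Let $X$ and $Y$ be Banach spaces and let $0\in f(x^*)+F(x^*)$. Suppose that $f$ is Fréchet differentiable and satisfies (3) in an open neighborhood $\Omega$ of $x^*$, that $F$ has closed graph, and that $(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$.*

*Then there are positive constants $\sigma$, $b$ and $\gamma$ with the following property. For every $y\in B_b(0)$ and every $x_0\in B_\sigma(x^*)$, there is a Newton sequence (2) that starts from $x_0$, converges to a solution $x$ of (1), and satisfies*

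$$\|x_{k+1}-x\|\le\gamma\|x_k-x\|^{1+d},\qquad k=0,1,\dots \tag{4}$$

The case $d=1$ is Dontchev's uniform quadratic convergence [D2]. Our proof gives $\gamma=3MK$ and shows that the error is at least halved at every step. It also allows any solution of (1) in $B_\sigma(x^*)$ to be prescribed as the limit. For $y=0$ and $d=1$, a statement with a prescribed limit appears in [C, Theorem 5.1].

## 3. Proof of the theorem

Let $a$ and $M$ be as in (A). Choose $\sigma>0$ so small that, with $b=\sigma/M$,

$$B_{3\sigma}(x^*)\subset\Omega\cap B_a(x^*),\qquad 3b\le a,\qquad MK(4\sigma)^d\le\tfrac13. \tag{5}$$

We first construct one Newton step.

**Lemma.** *Let $y\in B_b(0)$ and let $x\in B_\sigma(x^*)$ solve (1). Let $u\in X$ satisfy $t:=\|u-x\|\le2\sigma$, and put $q=MK(2t)^d$, so that $q\le\frac13$. Then there is $v\in X$ such that*

$$y\in f(u)+\nabla f(u)(v-u)+F(v)\qquad\text{and}\qquad\|v-x\|\le\tfrac32\,qt.$$

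*Proof.* If $t=0$, take $v=x$. Otherwise, consider the ball $D=B_t(x)$, which contains $u$ and lies in $B_{3\sigma}(x^*)$, and the function

$$h(z)=y+f(z)-f(u)-\nabla f(u)(z-u).$$

By (3), $\|\nabla h(z)\|=\|\nabla f(z)-\nabla f(u)\|\le K(2t)^d$ on $D$. The mean value inequality gives

$$M\|h(z)-h(z')\|\le q\|z-z'\|\qquad\text{for all } z,z'\in D. \tag{6}$$

Since $h(u)=y$, it follows that $\|h(z)\|\le b+2qt/M\le 3b$ on $D$. Thus $D\subset B_a(x^*)$ and $h(D)\subset B_a(0)$.

Starting from $z_0=u$ and $z_1=x$, we construct points $z_j\in D$ such that

$$h(z_{j-1})\in G(z_j),\qquad\|z_j-z_{j-1}\|\le q^{j-1}t\qquad(j\ge1). \tag{7}$$

For $j=1$, this says that $y\in G(x)$ and $\|x-u\|\le t$. Given $z_0,\dots,z_j$, apply (A) with $z=z_j$, $w=h(z_{j-1})$ and $w'=h(z_j)$. We obtain $z_{j+1}$ with $h(z_j)\in G(z_{j+1})$ and, by (6),

$$\|z_{j+1}-z_j\|\le M\|h(z_j)-h(z_{j-1})\|\le q\|z_j-z_{j-1}\|\le q^jt. \tag{8}$$

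Adding the steps taken from $z_1=x$, we get

$$\|z_{j+1}-x\|\le(q+\dots+q^j)\,t\le\tfrac32\,qt\le t. \tag{9}$$

Hence $z_{j+1}\in D$, and the construction continues.

By (7), $(z_j)$ is a Cauchy sequence. Its limit $v\in D$ satisfies $\|v-x\|\le\frac32qt$ by (9). We have $h(z_{j-1})-f(z_j)\in F(z_j)$, the functions $h$ and $f$ are continuous on $D$, and $F$ has closed graph. Therefore $h(v)-f(v)\in F(v)$, which is the required inclusion. ∎

*Proof of the theorem.* Let $y\in B_b(0)$ and $x_0\in B_\sigma(x^*)$. Applying (A) with $z=x^*$, $w=0$ and $w'=y$ gives a solution $x$ of (1) with $\|x-x^*\|\le Mb=\sigma$. In particular, $\|x_0-x\|\le2\sigma$.

Whenever $\|x_k-x\|\le2\sigma$, the lemma with $u=x_k$ provides $x_{k+1}$ satisfying (2) and

$$\|x_{k+1}-x\|\le\tfrac32\,2^dMK\|x_k-x\|^{1+d}\le\tfrac12\|x_k-x\|.$$

So the sequence is defined for all $k$, converges to $x$, and satisfies (4) with $\gamma=3MK$. ∎

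We close with two remarks, neither of which is used above.

**Remark 1.** After decreasing $\sigma$ and $b$, one can take any $\gamma>MK/(1+d)$. Indeed, integrating (3) along the segment from $u$ to $x$ gives

$$\|z_2-z_1\|\le M\|h(x)-h(u)\|\le\frac{MK}{1+d}\,t^{1+d}.$$

By (8), each later step is at most $q$ times the preceding one. Hence

$$\|v-x\|\le\frac{MK}{(1+d)(1-q)}\,t^{1+d},$$

and $q\le MK(4\sigma)^d$ tends to $0$ with $\sigma$.

**Remark 2.** The theorem in [P] assumes Aubin continuity of $(f+F)^{-1}$, as we do, while the abstract of [P] assumes it for $\big(f(x^*)+\nabla f(x^*)(\cdot-x^*)+F(\cdot)\big)^{-1}$. When $f$ is continuously differentiable near $x^*$ and $F$ has closed graph, these two conditions at $(0,x^*)$ are equivalent; see [DH] or [C, Corollary 4.2].
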